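\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[a4paper, margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{hyp}{Assumption}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{example}[thm]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\alow}{\underline{\alpha}_n}
\newcommand{\aup}{\overline{\alpha}_n}
\newcommand{\tlow}{\underline{t}}
\newcommand{\ind}{\mathbf{1}}

\title{On the optimal length of fixed-width confidence intervals for ratios of expectations}
\author{Claude}
\date{Autonomous unpublished manuscript}

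\begin{document}
\maketitle

\begin{abstract}
\noindent
When only second moments are bounded, fixed-width confidence intervals for $\theta=\E[X]/\E[Y]$ that are centered at the empirical ratio cannot reach high confidence levels. We determine what is gained by choosing the center freely. Consider $n$ i.i.d.\ observations with $\E[Y]\geq l>0$, $\E[Y^2]\leq u$ and $\E[(X-\theta Y)^2]\leq\sigma^2$, where the constants are known and $\rho=l^2/u<1$. For every length, we obtain in closed form the best exponential rate of the error probability, with finite-sample bounds on both sides. Coverage $1-\alpha$ is possible with a finite width if and only if $\alpha>(1-\rho)^n$. For $2^{-n}\leq\alpha\leq1/2$, we find the optimal length up to a universal factor, however close $\alpha$ is to this threshold. In the smaller class of Derumigny, Girard and Guyonvarch, where $\E[X^2]$ is bounded, we find the optimal length with its exact constant when $1\ll\log(1/\alpha)\ll n$. Finally, knowing the scale of the data matters. At $\alpha=(1-\rho)^{(1-d)n}$, with the constants fixed, $n\to\infty$ and then $d\to0$, the optimal length has order $1/d$, whereas the best scale-invariant procedure needs a length $d^{-(1+o(1))/(4d)}$.
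\end{abstract}

\section{Introduction}

Conditional means in a subgroup, Wald estimands and just-identified instrumental variable coefficients all have the form $\theta=\E[X]/\E[Y]$. Inference on such a parameter is hard when the mean of the denominator is small compared with its dispersion. If that mean can be arbitrarily close to~$0$, valid confidence intervals (CIs) must be unbounded with positive probability~\cite{GH,Dufour}. This paper asks how short a CI of deterministic length can be once the mean is bounded away from~$0$.

\medskip

Our starting point is the work of Derumigny, Girard and Guyonvarch~\cite{DGG}. They observe $n$ independent and identically distributed (i.i.d.) pairs with $\E[Y]\geq l>0$, $\E[Y^2]\leq u$ and $\E[X^2]\leq u_X$. Write $\rho=l^2/u$ and assume $\rho<1$. They build fixed-width CIs with coverage $1-\alpha$ around the empirical ratio when $\alpha>\aup$, and rule such CIs out when $\alpha<\alow$, where
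\[
\aup:=\frac{2(1-\rho)}{n\rho},\qquad \alow:=(1-\rho)^n .
\]
They also bound from below the length of CIs with that center.

\medskip

These negative results do not say how much information the sample contains. The bound on the length concerns one estimator. The bound on the level relies on the convention that a CI is undefined when the empirical denominator vanishes. Without this convention, $[-\sqrt{u_X}/l,\sqrt{u_X}/l]$ is valid at every level. We therefore allow any estimator as the center of the interval.

\medskip

In the class of~\cite{DGG}, we show that the smallest possible half-length is equivalent to
\[
\frac{\sqrt{u_X}}{l}\cdot\frac{z}{1+2z},\qquad z=\sqrt{\frac{2\log(1/\alpha)}{n\rho}},
\]
as soon as $\alpha\to0$ and $\log(1/\alpha)/n\to0$. The three constants may depend on $n$ in any way, so denominators tending to $0$ at any speed are included.

\medskip

Most of the paper deals with a larger class, in which the bound on $\E[X^2]$ is replaced by a bound $\sigma^2$ on the variance of the residual $X-\theta Y$. This is the variance that appears in the delta method, and bounding it puts no restriction on $\theta$. Here a critical level exists for all fixed-width procedures, and it is exactly $1-\alow$. For $\alpha>\alow$ and $2^{-n}\leq\alpha\leq1/2$, the optimal half-length is, up to a universal factor,
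\[
\frac{\sigma\eps}{l-\eps\sqrt{u-l^2}},\qquad \eps=\sqrt{\alpha^{-1/n}-1}.
\]
Behind this formula is our main result. For each half-length $t$, we compute a number $A(t)$ such that the smallest achievable error probability is $A(t)^n$, up to explicit factors that are at most polynomial in $n$. The upper bound is attained by an explicit estimator and the lower bound by two distributions on three points.

\medskip

For a single expectation, the corresponding theory is well developed. Catoni~\cite{Catoni} showed that a variance bound suffices for Gaussian-type deviations if the empirical mean is replaced by an M-estimator, and Devroye, Lerasle, Lugosi and Oliveira~\cite{DLLO} studied the limits of such estimators. The work closest to ours is that of van Parys and Zwart~\cite{vPZ}. They prove by convex duality that the best error exponent for a mean in a symmetric moment class is a two-point Hellinger exponent, equal to $\frac12\log(1+t^2/\sigma^2)$ under a variance bound. Our formula reduces to theirs when the denominator is constant.

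\medskip

The use of Hellinger affinities for estimating functionals goes back further, see Donoho and Liu~\cite{DL}. Juditsky and Nemirovski~\cite{JN} obtain near-optimal estimators of linear-fractional functions on finite unions of finite-dimensional convex compact sets. We borrow the duality argument from~\cite{JN,vPZ} and the use of products of quadratic polynomials from~\cite{Catoni}. Two difficulties are specific to our problem. The class with bounded residual variance is not convex, and the natural estimating functions are not monotone in the parameter. We deal with both through a pointwise inequality that separates all distant parameter values at once.

\medskip

For ratios, Dau~\cite{Dau} proved that a median of block ratios has sub-Gaussian deviations in importance sampling, above a sample size that depends on the variance of the weights (see also~\cite{DJKW}). Xia, Wainwright and Newey~\cite{XWN} give finite-sample bounds for the usual instrumental variable estimator. The later paper~\cite{DGG2} treats expectations and linear regressions under higher moments. We are not aware of an earlier determination of the optimal exponent for ratios, or of the optimal length near the critical level.

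\medskip

Since the moment bounds are rarely known, \cite{DGG} suggest replacing them by sample moments. This makes a procedure invariant under a common rescaling of $X$ and $Y$. Our last result shows that such invariance is very costly near the critical level. Fix the constants, take $\alpha=\alow^{\,1-d}$, and let $n\to\infty$ and then $d\to0$. The optimal length has order $1/d$ when the scale is known and equals $d^{-(1+o(1))/(4d)}$ when it is not.

\medskip

Section~\ref{sec:framework} defines the classes and the optimality criterion. Section~\ref{sec:error} studies the smallest error probability at a given length, and Section~\ref{sec:length} the smallest length at a given level. Section~\ref{sec:scale} is about scale-invariant procedures. Section~\ref{sec:num} gives numerical values and Section~\ref{sec:conclusion} some open questions. All theorems are proved in Appendix~\ref{app}.

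\section{Framework}
\label{sec:framework}

\begin{hyp}\label{h1}
The observations $(X_i,Y_i)_{i=1,\ldots,n}$ are i.i.d.\ copies of a pair $(X,Y)$ whose distribution $P$ has finite second moments and satisfies $\E[Y]>0$.
\end{hyp}

We write $\theta=\theta(P):=\E[X]/\E[Y]$ and $U:=X-\theta Y$, so that $\E[U]=0$. The next two assumptions involve known positive constants $l$, $u$ and $\sigma$ with $l^2<u$.

\begin{hyp}\label{h2}
$\E[Y]\geq l$ and $\E[Y^2]\leq u$.
\end{hyp}

\begin{hyp}\label{h3}
$\E[U^2]\leq\sigma^2$.
\end{hyp}

Let $\Qc$ be the class of distributions satisfying Assumptions~\ref{h1}, \ref{h2} and~\ref{h3}, and set
\[
\rho:=\frac{l^2}{u}\in(0,1),\qquad \nu:=\frac1\rho-1,\qquad \Sigma:=\frac{\sigma^2}{l^2}.
\]
Thus $\Sigma$ bounds the asymptotic variance given by the delta method, and $\sqrt{n\rho}$ is the signal-to-noise ratio of~\cite[Remark~5.3]{DGG}.

\medskip

Let $\Pc$ be the class of~\cite{DGG}, defined by Assumptions~\ref{h1} and~\ref{h2} and $\E[X^2]\leq u_X$. The triangle and Cauchy-Schwarz inequalities give
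\[
\sqrt{\E[U^2]}\leq \operatorname{sd}(X)+|\E[X]|\,\frac{\operatorname{sd}(Y)}{\E[Y]}\leq\frac{\sqrt{\E[X^2]\,\E[Y^2]}}{\E[Y]} .
\]
Hence
\begin{equation}\label{eq:incl}
\Pc\subset\Qc\quad\text{when }\sigma^2=u_X/\rho .
\end{equation}

An estimator $T$ is a measurable real function of the sample, without external randomization. It may depend on the class and on the target length or level. For a class $\Cc$, define
\[
\alpha_n^*(t;\Cc):=\inf_T\sup_{P\in\Cc}\Prob_{P^{\otimes n}}\big(|T-\theta(P)|>t\big),
\qquad
t_n^*(\alpha;\Cc):=\inf\{t>0:\alpha_n^*(t;\Cc)\leq\alpha\},
\]
with $\inf\emptyset=+\infty$. These are the smallest error probability and the smallest half-length of a CI of the form $[T\pm t]$. Lower bounds on $\alpha_n^*(t;\Cc)$ also apply to every CI whose length never exceeds $2t$. We write $L:=\log(1/\alpha)$ throughout.

\begin{example}[Why the center has to change]
Let $l=1$, $\nu\leq n$, $p=\nu/(4n^2)$ and $y=1/(1-np)\leq4/3$. Let $Y=-(n-1)y$ with probability $p$ and $Y=y$ otherwise. Then $Y$ has mean $1$ and variance at most $n^2py^2\leq\nu$, so Assumption~\ref{h2} holds. The empirical denominator vanishes with probability $np(1-p)^{n-1}\geq3\nu/(16n)$. Thus CIs centered at the empirical ratio cannot improve on $\aup=2\nu/n$ by more than a constant factor.
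\end{example}

\section{The smallest error probability: how reliable can an interval of given length be?}
\label{sec:error}

We first solve the problem for any convex restriction on the distribution of the denominator. We then make the answer explicit under Assumption~\ref{h2}.

\subsection{General case: a convex class of denominators}
\label{sub:general}

Let $\Yc$ be a nonempty convex set of distributions on $\Rb$ with positive mean and finite variance. Let $\Qc(\Yc)$ be the class of distributions that satisfy Assumptions~\ref{h1} and~\ref{h3} and under which the law of $Y$ belongs to $\Yc$. Besides $\Qc$, this covers denominators with support in a given interval and denominators with a known law.

\medskip

Fix $t>0$ and put $w:=\sigma^2/t^2$. We call a random pair $(Y,K)$ \emph{feasible at $t$} if the law of $Y$ is in $\Yc$, $0\leq K\leq1$, and
\begin{equation}\label{eq:feas}
\E\big[K^2(a+bY)^2\big]\leq a^2+b^2w\qquad\text{for all }a,b\in\Rb .
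\end{equation}
Define
\[
A(t):=\sup\big\{\E[K]:(Y,K)\text{ is feasible at }t\big\}\in(0,1].
\]
The variable $K$ will be the Hellinger affinity between two conditional laws of the numerator, one with ratio $t$ and one with ratio $-t$.

\begin{thm}\label{thm:general}
For every such $\Yc$, every $n\geq1$ and every $t>0$, with $A=A(t)$,
\[
\frac{A^{n+2}}{7\big(1+\sqrt{n(1-A)}\big)}\;\leq\;\alpha_n^*\big(t;\Qc(\Yc)\big)\;\leq\;\big(1+\pi\sqrt n\big)A^n .
\]
In particular, $\alpha_n^*(t;\Qc(\Yc))^{1/n}\to A(t)$ as $n\to\infty$.
\end{thm}

The proof is in Section~\ref{proof:general}. The estimator behind the upper bound is built as follows. For $s\geq0$, let
\[
G(s):=\max_{0\leq k\leq1}(k-k^2s)=\begin{cases}1-s&\text{if }s\leq1/2,\\ 1/(4s)&\text{if }s>1/2.\end{cases}
\]
Take a nonnegative polynomial $m(z)=m_0+m_1z+m_2z^2$ and a measurable function $g\geq G\circ m$. For $r\in[-1,1]$ and $\vartheta\in\Rb$, set
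\begin{equation}\label{eq:Lambda}
q_r(z,y):=m_0+rm_1z+m_2z^2+g(y),\qquad
\Lambda(\vartheta):=\max_{|r|\leq1}\prod_{i=1}^nq_r\Big(\frac{X_i-\vartheta Y_i}{t},Y_i\Big).
\end{equation}
Like Fieller's set~\cite{Fieller}, the set $\{\vartheta:\Lambda(\vartheta)<1\}$ inverts tests based on residuals. Unlike Fieller's set, it has diameter at most $2t$ for every sample. We let $T_{m,g}$ be the midpoint of its infimum and supremum, or $0$ if it is empty.

\subsection{A closed form under second-moment bounds}

\begin{thm}\label{thm:closed}
Let $\Yc$ be defined by Assumption~\ref{h2}. For $t>0$, let $k$ be the unique solution in $(0,1)$ of
\begin{equation}\label{eq:k}
\frac{\Sigma}{t^2}=\frac{k^2\big(1+\nu(1+k)(5+3k)\big)}{1-k^2}.
\end{equation}
Then
\begin{equation}\label{eq:A}
A(t)=1-h,\qquad\text{where}\quad h:=\frac{1-k}{1+\nu(1+k)^4}.
\end{equation}
Moreover, for every $n\geq1$,
\begin{equation}\label{eq:sandwich}
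\frac{(1-h)^{n+2}}{7\big(1+\sqrt{nh}\big)}\;\leq\;\alpha_n^*(t;\Qc)\;\leq\;\big(1+\pi\sqrt{nh}\big)(1-h)^n .
\end{equation}
\end{thm}

See Section~\ref{proof:closed} for the proof, where $m$ and $g$ are explicit quadratic polynomials. As $\nu\to0$, the formula becomes $A(t)=(1+t^2/\Sigma)^{-1/2}$, which is the value found in~\cite{vPZ} for a mean. That value tends to $0$ as $t$ grows. For a ratio, $A(t)$ decreases only to $1-\rho$. Lengthening the interval eventually stops helping, which is the source of the critical level.

\section{The shortest confidence intervals: critical level and exact constants}
\label{sec:length}

\subsection{The optimal length up to the critical level}

Let $\eps:=\sqrt{\alpha^{-1/n}-1}$. The condition $\alpha>\alow$ is equivalent to $\eps\sqrt\nu<1$. When it holds, define
\[
\tlow:=\frac{\eps\sqrt\Sigma}{1-\eps\sqrt\nu}=\frac{\sigma\eps}{l-\eps\sqrt{u-l^2}} .
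\]

\begin{thm}\label{thm:length}
Let $n\geq1$ and $\alpha\in(0,1)$.
\begin{enumerate}
\item $t_n^*(\alpha;\Qc)$ is finite if and only if $\alpha>\alow$. In that case, $t_n^*(\alpha;\Qc)\geq\tlow$.
\item There is a universal constant $C$ such that $t_n^*(\alpha;\Qc)\leq C\,\tlow$ whenever $\alpha>\alow$ and $2^{-n}\leq\alpha\leq1/2$.
\end{enumerate}
\end{thm}

We prove this in Section~\ref{proof:length}, without trying to make $C$ small. The restriction $\alpha\geq2^{-n}$ follows from $\alpha>\alow$ when $\rho\leq1/2$, so it plays no role for small denominators.

\medskip

The impossibility for $\alpha<\alow$ has a simple cause. As in~\cite{DGG}, all the $Y_i$ can vanish with probability $\alow$, and if $X=\theta Y$ such a sample says nothing about $\theta$. A similar threshold, the probability of a singular design, occurs in linear regression~\cite{EME}. The main content of the theorem is the behavior above the threshold. For $\rho\leq1/2$ and $\alow<\alpha\leq1/2$, it can be rewritten, up to universal factors, as
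\[
t_n^*(\alpha;\Qc)\asymp\sqrt{\frac{\Sigma\log(1/\alpha)}{n}}\;\times\;\frac{\log(1/\alow)}{\log(\alpha/\alow)} .
\]
This holds even when $\alpha/\alow$ is arbitrarily close to $1$. For small $\rho$, the sample size needed for a finite length is about $\log(1/\alpha)/\rho$, against $2/(\alpha\rho)$ for the construction of~\cite{DGG}.

\subsection{Exact constants for sequences of models}

We now let $\alpha$ and all the constants depend on $n$. For $x\in[0,1)$, define $\Psi(x)>0$ by
\[
x=\frac{1-k}{(1+k)^4},\qquad \Psi(x)^2=\frac{(1+k)^4}{2k^2(5+3k)},\qquad k\in(0,1].
\]
The function $\Psi$ is continuous, $\Psi(0)=1$, and $\Psi(x)\sim\sqrt{5/2}\,/(1-x)$ as $x\to1$.

\begin{cor}\label{cor:Psi}
Assume that $L\to\infty$, $L/n\to0$ and $L/(n\rho)\to x\in[0,1)$. Then
\[
t_n^*(\alpha;\Qc)\sim\Psi(x)\sqrt{2\Sigma L/n}.
\]
\end{cor}

The Gaussian approximation with variance $\Sigma$ suggests the half-length $\sqrt{2\Sigma L/n}$. Under the conditions of the corollary, a valid fixed-width CI can match it if and only if $x=0$. Otherwise $\Psi(x)$ is the exact price of the small denominator. The next result is the counterpart for the class of~\cite{DGG}.

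\begin{thm}\label{thm:P}
Assume that $L\to\infty$ and $L/n\to0$. For arbitrary sequences of positive constants $l$, $u$, $u_X$ with $l^2<u$,
\[
t_n^*(\alpha;\Pc)\sim\frac{\sqrt{u_X}}{l}\cdot\frac{z}{1+2z},\qquad\text{where}\quad z:=\sqrt{\frac{2L}{n\rho}} .
\]
\end{thm}

Both results are established in Section~\ref{proof:constants}. The half-length of~\cite[Theorem~4.2]{DGG} is at least $(\sqrt{u_X}/l)\sqrt{2/(n\rho\alpha)}$. When $z\to0$, Theorem~\ref{thm:P} says that $1/\alpha$ can be replaced by $\log(1/\alpha)$ in this expression, and that nothing else in it can then be improved. When $z\to\infty$, the best CI is asymptotically half as long as the trivial one.

\section{Limitations of plug-in methods: the cost of an unknown scale}
\label{sec:scale}

An estimator is \emph{scale-invariant} if it is unchanged when all the $X_i$ and $Y_i$ are multiplied by the same positive number. The empirical ratio and medians of block ratios have this property. So does the estimator of Theorem~\ref{thm:closed} once $l$, $u$ and $\sigma^2$ are replaced by sample moments. Let $\Sc$ be the class of distributions satisfying Assumption~\ref{h1} and
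\[
\E[Y]^2\geq\rho\,\E[Y^2],\qquad \E[U^2]\leq\Sigma\,\E[Y]^2 .
\]
It consists of all rescalings of the members of $\Qc$. A scale-invariant estimator therefore has the same worst-case error over $\Qc$ and over $\Sc$.

\medskip

Let $r_\infty:=-\log(1-\rho)$. By Theorem~\ref{thm:closed}, the best exponent over $\Qc$ is $-\log A(t)$. As $t\to\infty$, its distance to $r_\infty$ is equivalent to a positive constant times $1/t$. Over $\Sc$, the same limit is approached far more slowly.

\begin{thm}\label{thm:scale}
Fix $\rho\in(0,1)$ and $\Sigma>0$. The lower and upper limits of $-n^{-1}\log\alpha_n^*(t;\Sc)$ as $n\to\infty$ are both of the form
\[
r_\infty\Big(1-\big(1+o(1)\big)\frac{\log\log t}{4\log t}\Big)\qquad\text{as }t\to\infty .
\]
The same holds for the smallest worst-case error probability of scale-invariant estimators over $\Qc$.
\end{thm}

Section~\ref{proof:scale} contains the proof. To read the result in terms of lengths, note that $t=d^{-a/(4d)}$ gives $\log\log t/(4\log t)\sim d/a$ as $d\to0$. Hence, letting $n\to\infty$ and then $d\to0$,
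\[
t_n^*\big(\alow^{\,1-d};\Qc\big)\asymp\frac1d,\qquad t_n^*\big(\alow^{\,1-d};\Sc\big)=d^{-(1+o(1))/(4d)} .
\]
The reason is that a few large values of $Y$ have two explanations when the scale is unknown. They may be the only informative observations in the sample, or they may be outliers from a distribution with a much smaller scale.

\section{Numerical illustration}
\label{sec:num}

Table~\ref{tab} lists values of the factor in Corollary~\ref{cor:Psi}. The loss is already about $25\%$ when $\log(1/\alpha)$ is one tenth of $n\rho$.

\begin{table}[ht]
\centering
\begin{tabular}{lcccccc}
\toprule
$k$ & 1 & 0.5 & 0.3 & 0.15 & 0.05 & 0.02\\
$x$ & 0 & 0.099 & 0.245 & 0.486 & 0.782 & 0.905\\
$\Psi(x)$ & 1 & 1.25 & 1.64 & 2.67 & 6.87 & 16.4\\
\bottomrule
\end{tabular}
\caption{Limiting ratio of the optimal half-length over $\Qc$ to $\sqrt{2\Sigma L/n}$.}
\label{tab}
\end{table}

For a finite-sample example, take $n=204{,}246$ and $n\rho=17$. These values match a wage bracket with $17$ individuals in the application of~\cite{DGG}, and we treat them as known. Then $\aup\approx0.12$, so the nonasymptotic CI of~\cite{DGG} is not available at level $95\%$, while $\alow\approx4\times10^{-8}$. With $k=1/4$, the upper bound in~\eqref{eq:sandwich} is below $0.045$ and~\eqref{eq:k} gives $t<6\sqrt{\Sigma/n}$. Together with Theorem~\ref{thm:length}, this yields
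\[
2.9\sqrt{\Sigma/n}\;\leq\; t_n^*(0.05;\Qc)\;\leq\;6\sqrt{\Sigma/n}.
\]

\section{Conclusion}
\label{sec:conclusion}

The two thresholds of~\cite{DGG} describe different obstacles. The polynomial one, $\aup$, is a property of the empirical ratio. The exponential one, $\alow$, is the exact limit of all fixed-width procedures when the residual variance is bounded and the parameter is unrestricted. Near this limit, the optimal length depends strongly on whether the scale of the denominator is known.

\medskip

Some questions are left open. Our constants are exact only as $\alpha\to0$, and at a fixed level $\alpha\leq1/2$ we know the optimal length over $\Qc$ only up to a universal factor. The exponent over $\Sc$ is determined only as $t\to\infty$. We have also not studied CIs whose length is random and unbounded.

\appendix

\section{Proofs}
\label{app}

Dividing $X$ and $Y$ by $l$ changes none of $\theta$, $\rho$, $\Sigma$ and $\sqrt{u_X}/l$. Whenever Assumption~\ref{h2} is in force, we therefore take $l=1$. Then $u=1+\nu=1/\rho$ and $w=\Sigma/t^2$.

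\subsection{Proof of Theorem~\ref{thm:general}}
\label{proof:general}

We use two lemmas, which are proved at the end of this section.

\begin{lemma}\label{lem:test}
Let $(Y,K)$ be a random pair with $0\leq K\leq1$ and $a:=\E[K]>0$. Let $P_+$ and $P_-$ be the laws of $(Y,K,S)$, where $S\in\{-1,1\}$ and $\E_\pm[S\mid Y,K]=\pm\sqrt{1-K^2}$. For every event $F$ depending on $n$ i.i.d.\ copies of this triple,
\[
\max\big\{P_+^{\otimes n}(F),\,P_-^{\otimes n}(F^c)\big\}\geq\frac{a^{n+2}}{7\big(1+\sqrt{n(1-a)}\big)} .
\]
\end{lemma}

\begin{lemma}\label{lem:cert}
Let $m$ and $g$ be as in Section~\ref{sub:general}. Suppose that $m_0+m_2w+\E[g(Y)]\leq B<\infty$ for every law in $\Yc$. Then $T_{m,g}$ is an estimator and, for every $P\in\Qc(\Yc)$,
\[
\Prob\big(|T_{m,g}-\theta|>t\big)\leq B^n\Big(1+\pi\sqrt{nm_2w/B}\Big).
\]
\end{lemma}

\noindent\textbf{Lower bound.}
First let $(Y,K)$ be feasible at $t$ with $\E[K^2]<1$. With $S$ as in Lemma~\ref{lem:test}, put
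\[
\beta:=\frac{\E[K^2Y]}{1-\E[K^2]},\qquad X:=tS\sqrt{1-K^2}\,(Y+\beta).
\]
Then $\E_\pm[X]=\pm t\,\E[(1-K^2)(Y+\beta)]=\pm t\,\E[Y]$, so $\theta=\pm t$ under $P_\pm$. Under $P_+$, we have $U-t\beta=t(S\sqrt{1-K^2}-1)(Y+\beta)$ and $\E_+[(S\sqrt{1-K^2}-1)^2\mid Y,K]=K^2$. Since $U$ is centered, \eqref{eq:feas} gives
\[
\E_+[U^2]+t^2\beta^2=t^2\,\E\big[K^2(Y+\beta)^2\big]\leq t^2\beta^2+\sigma^2 .
\]
The same holds under $P_-$ by symmetry. Both laws of $(X,Y)$ thus belong to $\Qc(\Yc)$.

Now let $(Y,K)$ be any pair feasible at $t$ with $\E[K]>0$, and let $c\in(0,1)$. The pair $(Y,cK)$ is feasible at $t/c$, so the construction yields two members of $\Qc(\Yc)$ with ratios $\pm t/c$. An estimator $T$ errs by more than $t$ on $F=\{T\leq0\}$ under the first and on $F^c$ under the second. Apply Lemma~\ref{lem:test} with $a=c\,\E[K]$, and let $a$ tend to $A$.

\medskip
\noindent\textbf{Upper bound.}
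Let $\mathbf y:=(1,Y)^\top$ and $\Delta:=\operatorname{diag}(1,w)$. Condition~\eqref{eq:feas} says that $\Delta-\E[K^2\mathbf y\mathbf y^\top]$ is positive semidefinite. The joint laws of $(Y,K)$ with first marginal in $\Yc$ and $K\in[0,1]$ form a convex set. The objective and the constraint are affine on this set, and the constraint holds strictly for $K=0$. By the Lagrange multiplier theorem under Slater's condition~\cite[Section~8.3]{Luenberger}, there is a positive semidefinite matrix $M$ such that, for all these laws,
\[
\E[K]+\operatorname{tr}\Big(M\big(\Delta-\E[K^2\mathbf y\mathbf y^\top]\big)\Big)\leq A .
\]
With $m(z):=(1,z)M(1,z)^\top\geq0$, this reads $m_0+m_2w+\E[K-K^2m(Y)]\leq A$. Choosing $K=\min\{1,1/(2m(Y))\}$ shows that Lemma~\ref{lem:cert} applies with $g=G\circ m$ and $B=A$. Since $m_0$ and $g$ are nonnegative, $m_2w\leq A$, and the bound follows. \hfill$\Box$

\subsubsection{Proof of Lemma~\ref{lem:test}}

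The case $a=1$ is trivial, so assume $a<1$. Let $N$ be the even element of $\{n,n+1\}$, and view $F$ as depending on $N$ copies. On $\{K>0\}$, define $\lambda\geq0$ by $\cosh\lambda=1/K$, so that $1\pm S\sqrt{1-K^2}=Ke^{\pm S\lambda}$. Let $R$ be the law under which $(Y,K)$ is reweighted by $K/a$ and $S$ is an independent fair sign. On $\{K>0\}$ we have $dP_\pm=ae^{\pm S\lambda}dR$. With $W:=\sum_{i=1}^NS_i\lambda_i$, the maximum in the lemma is at least
\[
\frac12\int\min\big(dP_+^{\otimes N},dP_-^{\otimes N}\big)\geq\frac{a^N}{2}\,\E_R\big[e^{-|W|}\big].
\]
Since $K\lambda^2\leq2K(\cosh\lambda-1)=2(1-K)$, we have $\E_R[W^2]\leq2v$ with $v:=N(1-a)/a$. The characteristic function $\phi$ of $W$ is an even power of a real function. Hence $\phi(\xi)\geq\max\{0,1-v\xi^2\}$, and
\[
\E_R\big[e^{-|W|}\big]=\frac2\pi\int_0^\infty\frac{\phi(\xi)}{1+\xi^2}\,d\xi
\geq\frac2\pi\int_0^{1/\sqrt v}\frac{1-v\xi^2}{1+\xi^2}\,d\xi
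\geq\frac{4}{3\pi}\arctan\frac1{\sqrt v}
\geq\frac{4}{3\pi(1+\sqrt v)} .
\]
The second inequality is Chebyshev's integral inequality for two decreasing functions, and the third uses $\arctan s\geq s/(1+s)$. Finally, $1+\sqrt v\leq\sqrt{2/a}\,(1+\sqrt{n(1-a)})$ and $\sqrt2/(3\pi)>1/7$. \hfill$\Box$

\subsubsection{Proof of Lemma~\ref{lem:cert}}

\textbf{Step 1: a pointwise inequality.} Let $a,a',v\geq0$ with $a+a'\geq2v$, and write $G=G(v^2)$. We claim that
\begin{equation}\label{eq:point}
(a^2+G)(a'^2+G)\geq1 .
\end{equation}
By monotonicity we may assume $a+a'=2v$. The product then equals $(G-aa')^2+4v^2G$. If $v^2\geq1/2$, the last term is $1$. Otherwise $G=1-v^2$ and $aa'\leq v^2$, so the product is at least $(1-2v^2)^2+4v^2(1-v^2)=1$.

\medskip
\noindent\textbf{Step 2: the diameter.} Suppose $\vartheta'-\vartheta=2t/r$ with $r\in(0,1]$. Put $z_i=(X_i-\vartheta Y_i)/t$ and $z_i'=(X_i-\vartheta'Y_i)/t$. Then $Y_i$ is the midpoint of $rz_i$ and $-rz_i'$. The function $\sqrt m$ is the Euclidean norm of an affine map, hence convex, so
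\[
\sqrt{m(rz_i)}+\sqrt{m(-rz_i')}\geq2\sqrt{m(Y_i)} .
\]
Moreover, $q_{\pm r}(z,y)\geq m(\pm rz)+G(m(y))>0$. By~\eqref{eq:point}, $q_r(z_i,Y_i)\,q_{-r}(z_i',Y_i)\geq1$ for every $i$, and therefore $\Lambda(\vartheta)\Lambda(\vartheta')\geq1$. The set $\{\Lambda<1\}$ thus has diameter at most $2t$. It is open, so its infimum and supremum can be computed over the rationals and $T_{m,g}$ is measurable. Also, $|T_{m,g}-\theta|>t$ implies $\Lambda(\theta)\geq1$.

\medskip
\noindent\textbf{Step 3: the probability.} Let $V:=U/t$, so that $\E[V]=0$ and $\E[V^2]\leq w$. The number $b:=\E[q_r(V,Y)]$ does not depend on $r$ and lies in $(0,B]$. Let $\Pi(r):=\prod_iq_r(V_i,Y_i)$. Then
\[
\Lambda(\theta)\leq\frac12\Big(\Pi(-1)+\Pi(1)+\int_{-1}^1|\Pi'(r)|\,dr\Big),\qquad
\Pi'(r)=\Pi(r)\sum_{i=1}^n\ell_i,
\]
where $\ell_i:=m_1V_i/q_r(V_i,Y_i)$. Let $\E_r$ denote expectation when the law of each observation is reweighted by $q_r/b$. Under this law the $\ell_i$ are i.i.d.\ with mean $m_1\E[V]/b=0$. Markov's inequality gives
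\begin{equation}\label{eq:master}
\Prob\big(|T_{m,g}-\theta|>t\big)\leq b^n\bigg(1+\frac12\int_{-1}^1\E_r\Big|\sum_{i=1}^n\ell_i\Big|\,dr\bigg).
\end{equation}
If $m_1=0$, we are done. Otherwise $m_2>0$ and $m_0\geq m_1^2/(4m_2)$. Minimizing over $z$ then shows that $q_r\geq(1-r^2)m_1^2/(4m_2)$. For $|r|<1$, it follows that
\[
\E_r[\ell_1^2]=\frac1b\,\E\Big[\frac{m_1^2V^2}{q_r(V,Y)}\Big]\leq\frac{4m_2w}{b(1-r^2)} .
\]
As $\int_{-1}^1(1-r^2)^{-1/2}dr=\pi$, the right-hand side of~\eqref{eq:master} is at most $b^n+\pi b^{n-1/2}\sqrt{nm_2w}$. This is increasing in $b$, so we may replace $b$ by $B$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:closed}}
\label{proof:closed}

The right-hand side of~\eqref{eq:k} increases from $0$ to $\infty$ on $(0,1)$, so $k$ is well defined. Write $\kappa:=1+k$ and $\eta:=\kappa^2-1=k(k+2)$.

\medskip
\noindent\textbf{Step 1: a feasible pair.} Let $p:=1/(1+\nu\kappa^4)$ and $y_1:=1+\nu\kappa^2$. Let $(Y,K)$ equal $(y_1,k)$ with probability $p$ and $(1-\kappa^{-2},1)$ otherwise. Since $1-p=p\nu\kappa^4$, the variable $Y$ has mean $1$ and variance $\nu$. Also $\E[K]=1-h$.

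Put $c:=1-\E[K^2]=p(1-k^2)>0$. Optimizing over $a$ shows that~\eqref{eq:feas} is equivalent to $\E[K^2Y^2]+\E[K^2Y]^2/c\leq w$. Here $\E[K^2Y]=1-cy_1$ and $\E[K^2Y^2]=1+\nu-cy_1^2$, so the left-hand side is
\[
1+\nu+\frac1c-2y_1=\frac{k^2}{1-k^2}+\nu\Big(\frac{\kappa^3}{1-k}+1-2\kappa^2\Big)
=\frac{k^2}{1-k^2}+\frac{\nu k^2(5+3k)}{1-k}=w .
\]
Thus $A(t)\geq1-h$.

\medskip
\noindent\textbf{Step 2: an estimator.} Put $\beta:=w+\eta\nu$ and $D:=\kappa^2\beta+\eta$. By~\eqref{eq:k},
\[
(1-k)D=\kappa k^2\big(1+\nu\kappa(5+3k)\big)+k(1-k)(k+2)(1+\nu\kappa^2)=2k(1+\nu\kappa^4),
\]
that is, $h=2k/D$. Define
\begin{equation}\label{eq:mg}
v(y):=\frac{\kappa\sqrt{2k}}{D}(y+\beta),\qquad m:=v^2,\qquad g:=1-v^2+\big(\kappa v-\sqrt{2k}\big)^2 .
\end{equation}
We check that $g\geq G(v^2)$. This is clear if $v^2\leq1/2$. Otherwise $G(v^2)=1-v^2+(|v|-1/(2|v|))^2$. The inequality $k|v|+1/(2|v|)\geq\sqrt{2k}$ then gives
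\[
0\leq|v|-\frac1{2|v|}\leq\kappa|v|-\sqrt{2k}\leq\big|\kappa v-\sqrt{2k}\big|,
\]
as required. With $m_2=2k\kappa^2/D^2$, we have $m_0=m_2\beta^2$, $m_1=2m_2\beta$ and
\begin{equation}\label{eq:g}
g(y)=1+2k+m_2\big(\eta(y+\beta)^2-2D(y+\beta)\big).
\end{equation}
The coefficient of $y^2$ in $g$ is positive, and that of $y$ is $2m_2(\eta\beta-D)<0$. Under Assumption~\ref{h2}, $\E[g(Y)]$ is therefore largest when $Y$ has mean $1$ and variance $\nu$. Note the identities
\[
\beta^2+w+\eta\big((1+\beta)^2+\nu\big)=(1+\beta)D,\qquad \kappa^2(1+\beta)=D+1 .
\]
They yield
\[
m_0+m_2w+\E[g(Y)]\leq1+2k-m_2(1+\beta)D=1+2k-\frac{2k(D+1)}{D}=1-h .
\]
Since $\kappa^2w\leq D-2k$, we also have $m_2w=h\kappa^2w/D\leq h(1-h)$. Lemma~\ref{lem:cert} with $B=1-h$ now gives the upper bound in~\eqref{eq:sandwich}.

Taking $n$-th roots and using Theorem~\ref{thm:general}, we get $A(t)\leq1-h$. This proves~\eqref{eq:A}, and the lower bound in~\eqref{eq:sandwich} is then that of Theorem~\ref{thm:general}. \hfill$\Box$

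\subsection{Proof of Theorem~\ref{thm:length}}
\label{proof:length}

The factor $1+\pi\sqrt{nh}$ in~\eqref{eq:sandwich} is too large when $\alpha/\alow$ is close to $1$. The following lemma replaces it by a factor that tends to $1$ as $t\to\infty$. Put $\tau:=t/\sqrt{\Sigma\rho}$, so that $\rho w=\tau^{-2}$.

\begin{lemma}\label{lem:near}
With the notation of Theorem~\ref{thm:closed}, $\rho(1-5/\tau)\leq h\leq\rho$. If $\tau\leq1$, then $h\geq\rho\tau^2/64$. If $\tau\geq4$, then
\[
\alpha_n^*(t;\Qc)\leq(1-h)^n\Big(1+\frac{4\sqrt{n\rho}+128\,n\rho}{(1-\rho)\tau}\Big).
\]
\end{lemma}

\noindent\textbf{Part 1.} We use two distributions with a common atom, as in lower bounds for means~\cite{DLLO}. Let $t'>t$ and $b:=\sqrt\nu+\sigma/t'$. Let $Z=b$ with probability $1/(1+b^2)$ and $Z=-1/b$ otherwise, so that $Z$ has mean $0$ and variance $1$. Set
\[
Y=1+\sqrt\nu Z,\qquad X=\pm(t'Y+\sigma Z)=\pm t'(1+bZ).
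\]
Both signs give a member of $\Qc$, with $\theta=\pm t'$. Under both, with probability $(1+b^{-2})^{-n}$ every observation equals $(0,1-\sqrt\nu/b)$. The value of $T$ on this sample is at distance more than $t$ from $t'$ or from $-t'$. Letting $t'\downarrow t$, we obtain
\[
\alpha_n^*(t;\Qc)\geq\Big(1+\big(\sqrt\nu+\sigma/t\big)^{-2}\Big)^{-n}.
\]
The right-hand side exceeds $\alpha$ if and only if $\sqrt\nu+\sigma/t>1/\eps$. This holds for all $t$ when $\alpha\leq\alow$, and for all $t<\tlow$ otherwise. Conversely, the bound of Lemma~\ref{lem:near} tends to $\alow$ as $t\to\infty$, so $t_n^*(\alpha;\Qc)$ is finite when $\alpha>\alow$.

\medskip
\noindent\textbf{Part 2.} Assume first that $\rho\leq3/4$ and $\alow<\alpha\leq1/2$. Let $L_c:=\log(1/\alow)\in[n\rho,2n\rho]$ and $x:=L/L_c\in(0,1)$. We have $n\rho\geq1-\alow>1/2$, hence $4\sqrt{n\rho}\leq6n\rho$. Lemma~\ref{lem:near} gives $1-h\leq(1-\rho)(1+20\rho/\tau)$ and, for $\tau\geq4$,
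\[
\alpha_n^*(t;\Qc)\leq\exp\big(-L_c+(20+4\cdot134)\,n\rho/\tau\big)\leq\exp\big(-L_c(1-556/\tau)\big).
\]
Thus $\tau=556/(1-x)$ achieves an error probability at most $\alpha$.

If $28\sqrt x\leq1$, take instead $\tau=28\sqrt x$. Then $nh\geq L_c\tau^2/128\geq6L\geq4$. Since $1+\pi\sqrt y\leq e^{y/2}$ for $y\geq4$, the upper bound in~\eqref{eq:sandwich} is at most $e^{-3L}\leq\alpha$. In both cases, with $C_0:=28\cdot556$,
\[
t_n^*(\alpha;\Qc)\leq C_0\,\frac{\sqrt{\Sigma\rho x}}{1-x}.
\]
Now $\rho x\leq L/n\leq\eps^2$. Moreover, as $e^{L_c/n}\leq4$,
\[
1-\eps\sqrt\nu\leq1-\nu\eps^2=\frac{e^{L_c/n}-e^{L/n}}{e^{L_c/n}-1}\leq4(1-x).
\]
Hence $t_n^*(\alpha;\Qc)\leq4C_0\tlow$.

If $\rho>3/4$, the class $\Qc$ is contained in the one with $\nu=1/3$ and the same $\Sigma$. Since $\alpha\geq2^{-n}$ means $\eps\leq1$, the previous case gives $t_n^*(\alpha;\Qc)\leq4C_0\eps\sqrt\Sigma/(1-3^{-1/2})\leq10C_0\tlow$. \hfill$\Box$

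\subsubsection{Proof of Lemma~\ref{lem:near}}

By~\eqref{eq:k}, $k^2/(1-k^2)\leq\rho w=\tau^{-2}$. Therefore $k\leq1/\tau$, and $1-k\geq(1-k^2)/2\geq\tau^2/4$ when $\tau\leq1$. By~\eqref{eq:A}, $\rho(1-k)/(1+k)^4\leq h\leq\rho$. The bounds on $h$ follow because $(1+k)^4\leq16$ and $(1-k)/(1+k)^4\geq(1-k)^5\geq1-5k$.

Let $\tau\geq4$, so that $k\leq1/4$. We apply~\eqref{eq:master} with $m$ and $g$ from~\eqref{eq:mg}, for which $b\leq1-h$. Since $\kappa^2\beta\leq D$, we have $0<m_1\leq2h\leq2\rho$, and~\eqref{eq:g} gives
\[
g(y)\geq1+2k-2m_2D(|y|+\beta)\geq1-2k-2\kappa^2h|y|\geq\frac12-8\rho|y| .
\]
Hence $q_r\geq1/4$ when $|y|\leq1/(32\rho)$. Write $\ell_i=\ell_i'+\ell_i''$ with $\ell_i':=\ell_i\ind\{|Y_i|\leq1/(32\rho)\}$. Using $\E|VY|\leq\sqrt{w/\rho}$, we get
\[
\E_r[\ell_1'^2]\leq\frac{4m_1^2w}{b}\leq\frac{16\rho}{b\tau^2},\qquad
\E_r|\ell_1''|\leq\frac{32\rho\,m_1\E|VY|}{b}\leq\frac{64\rho}{b\tau}.
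\]
As $\ell_i$ has mean zero, it is the sum of the centered versions of $\ell_i'$ and $\ell_i''$. Thus
\[
\E_r\Big|\sum_{i=1}^n\ell_i\Big|\leq\sqrt{n\,\E_r[\ell_1'^2]}+2n\,\E_r|\ell_1''|\leq\frac{4\sqrt{n\rho}+128\,n\rho}{b\tau}.
\]
Insert this in~\eqref{eq:master}. The result is nondecreasing in $b$, so we may replace $b$ by $1-h$. It remains to use $1-h\geq1-\rho$ in the denominator. \hfill$\Box$

\subsection{Proof of Corollary~\ref{cor:Psi} and Theorem~\ref{thm:P}}
\label{proof:constants}

\textbf{Corollary~\ref{cor:Psi}.} Fix $c>0$ with $c\neq1$ and $cx<1$. For large $n$ we have $cL/n<\rho$, so there is a half-length $t_c$ for which $h=cL/n$. By~\eqref{eq:sandwich}, $\log\alpha_n^*(t_c;\Qc)\sim-cL$. Eventually, therefore, $t_n^*(\alpha;\Qc)\leq t_c$ if $c>1$ and $t_n^*(\alpha;\Qc)\geq t_c$ if $c<1$. By~\eqref{eq:k} and~\eqref{eq:A}, the corresponding $k$ and $\kappa=1+k$ satisfy
\[
\frac{1-k}{\rho+(1-\rho)\kappa^4}=\frac{cL}{n\rho},\qquad
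\frac{t_c^2}{2\Sigma h}=\frac{\kappa\,(1+\nu\kappa^4)}{2k^2\big(1+\nu\kappa(5+3k)\big)} .
\]
If $x>0$, then $\rho\to0$, $\nu\to\infty$ and $(1-k)/\kappa^4\to cx$, so the last ratio tends to $\Psi(cx)^2$. If $x=0$, then $k\to1$, and the ratio tends to $1=\Psi(0)^2$ uniformly in $\nu$. Thus $t_c\sim\sqrt c\,\Psi(cx)\sqrt{2\Sigma L/n}$. Let $c\to1$. \hfill$\Box$

\medskip
\noindent\textbf{Theorem~\ref{thm:P}, upper bound.} Rescale $X$ so that $u_X=1$. Passing to subsequences, we may assume that $z\to0$ or that $z$ is bounded away from $0$. In the first case, \eqref{eq:incl} and Corollary~\ref{cor:Psi} with $\Sigma=1/\rho$ give $t_n^*(\alpha;\Pc)\leq(1+o(1))z$.

In the second case, apply Corollary~\ref{cor:Psi} to the pairs $(X,1)$ and $(Y,1)$, with $\alpha/3$ in place of $\alpha$. Their denominator satisfies Assumption~\ref{h2} with constants $1$ and $2$, and their residual variances are at most $1$ and $1/\rho$. We obtain estimators $\widehat\mu_X$ and $\widehat\mu_Y$ and deterministic sequences $\delta\to0$ and $z'\sim z$ such that, with probability at least $1-\alpha$,
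\[
|\widehat\mu_X-\E[X]|\leq\delta,\qquad|\widehat\mu_Y-\E[Y]|\leq z' .
\]
The image of $[\widehat\mu_Y\pm z']\cap[1,\infty)$ under $y\mapsto1/y$ is an interval in $(0,1]$ of length at most $2z'/(1+2z')$. Let $\widehat\omega$ be its midpoint, or $1$ if it is empty. On the event above, $|\E[X]|\leq1$ gives $|\widehat\mu_X\widehat\omega-\theta|\leq\delta+z'/(1+2z')$, which is equivalent to $z/(1+2z)$.

\medskip
\noindent\textbf{Theorem~\ref{thm:P}, lower bound.} Fix $c\in(0,1)$ and let $d:=c\sqrt{2L/n}\to0$. Let $S$ be a sign with mean $\pm d$ under $P_\pm$. By Lemma~\ref{lem:test} with $K=\sqrt{1-d^2}$, every test between the two laws has a maximal error probability at least $\exp(-(c^2+o(1))L)$. This exceeds $\alpha$ for large $n$. Let $b>0$ solve $(1+2bd)^2+b^2=1/\rho$, and set
\[
Y=1+b(S+d),\qquad X=\frac{b-S}{\sqrt{(1+b^2)(1+d)}} .
\]
Then $\E_-[Y]=1$, $\E_+[Y]=1+2bd$, $\E_\pm[Y^2]\leq1/\rho$ and $\E_\pm[X^2]\leq1$. Both laws belong to $\Pc$, so for large $n$,
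\[
t_n^*(\alpha;\Pc)\geq\frac{\theta(P_-)-\theta(P_+)}{2}
=\frac{d\,(1+b^2+bd)}{(1+2bd)\sqrt{(1+b^2)(1+d)}}
\geq\frac{d\sqrt{1+b^2}}{(1+2bd)\sqrt{1+d}} .
\]
The definition of $b$ implies $1+b^2\leq1/\rho\leq(1+b^2)(1+2d)^2$. Hence $bd\leq z$ and $d\sqrt{1+b^2}\geq cz/(1+2d)$. The lower bound is at least $(c+o(1))z/(1+2z)$. Let $c\to1$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:scale}}
\label{proof:scale}

Rescaling $X$ changes $\log t$ by a constant, so we may assume $\Sigma=1$. Let $H:=\log t$ and $\gamma:=c\,r_\infty/(4H)$, where $c>0$ is fixed. Throughout, $t$ is large in terms of $c$ and $\rho$ only.

\medskip
\noindent\textbf{Step 1: no estimator does better.} Take $c<1$. Let $\zeta:=\sqrt\rho/(4t)$, so that $\zeta\leq1/2$ and $\zeta^2\leq1-\rho$. Let $P_p$ put mass $p$ at $(4t,1)$ and mass $1-p$ at $(0,\rho\zeta)$. Then
\[
\mu_p:=\E[Y]=p+(1-p)\rho\zeta\geq\max\{p,\rho\zeta\},\qquad\theta(P_p)=4tp/\mu_p .
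\]
The two values of $U$ differ by $4t\rho\zeta/\mu_p=\rho^{3/2}/\mu_p$. Therefore $\E[U^2]/\mu_p^2\leq p\rho^3/\mu_p^4$, which is at most $1$ for $p=\rho$ and for $p=\rho\zeta^4$. For $p=\rho$, we have $\E[Y^2]\leq\mu_p\leq\mu_p^2/\rho$. For $p=\rho\zeta^4$, we have $\E[Y^2]\leq\rho^2\zeta^2+\rho\zeta^4\leq\rho\zeta^2\leq\mu_p^2/\rho$. Both laws thus belong to $\Sc$, and their ratios differ by at least $4t/(1+\zeta)-4t\zeta^3>2t$.

Under either law, the sample has the same conditional distribution given the number of observations equal to $(4t,1)$. So $\alpha_n^*(t;\Sc)$ is at least half the smaller of the two probabilities that this number is $\lfloor\gamma n\rfloor$. By Stirling's formula,
\[
\limsup_{n\to\infty}-\frac1n\log\alpha_n^*(t;\Sc)\leq\max\big\{\operatorname{kl}(\gamma,\rho),\operatorname{kl}(\gamma,\rho\zeta^4)\big\},
\]
where $\operatorname{kl}(\gamma,p):=\gamma\log\frac\gamma p+(1-\gamma)\log\frac{1-\gamma}{1-p}$. As $t\to\infty$, the second entry tends to $c\,r_\infty<r_\infty$, while the first equals
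\begin{equation}\label{eq:rate}
r_\infty-\gamma\log H+O(1/H)=r_\infty\Big(1-\big(c+o(1)\big)\frac{\log H}{4H}\Big).
\end{equation}

\medskip
\noindent\textbf{Step 2: a set that contains the true parameters.} Now take $c>1$. For $\vartheta\in\Rb$ and $\mu>0$, define
\[
N(\mu):=\#\{i:Y_i>\mu/H\},\qquad
\Gamma(\vartheta,\mu):=\sum_{i=1}^n\log\Big(1+\frac{(X_i-\vartheta Y_i)^2}{H^2\mu^2}\Big).
\]
Call $(\vartheta,\mu)$ \emph{plausible} if
\[
\Gamma(\vartheta,\mu)<\big(N(\mu)-\gamma n\big)\log H\qquad\text{and}\qquad\Gamma(\vartheta,\mu)<r_\infty n .
\]
Let $P\in\Sc$ and $\mu=\E[Y]$. We have $\E[Y\ind\{Y>\mu/H\}]\geq\mu(1-1/H)$, so the Cauchy-Schwarz inequality gives $\Prob(Y>\mu/H)\geq\rho(1-1/H)^2\geq\rho-2/H$. With $Z:=1+U^2/(H\mu)^2$, it follows that
\[
\E[Z]\leq1+H^{-2},\qquad\E\big[Z\,H^{-\ind\{Y>\mu/H\}}\big]\leq1-\rho+4/H .
\]
Apply Markov's inequality to the two corresponding products over the sample. The pair $(\theta,\mu)$ fails to be plausible with probability at most
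\[
H^{\gamma n}(1-\rho+4/H)^n+(1-\rho)^n(1+H^{-2})^n\leq2H^{\gamma n}(1-\rho+4/H)^n .
\]
The exponent of this bound again has the form~\eqref{eq:rate}.

\medskip
\noindent\textbf{Step 3: plausible values are close to each other.} Suppose that $(\vartheta,\mu)$ and $(\vartheta',\mu')$ are plausible, with $|\vartheta-\vartheta'|>2t$ and $\lambda:=\mu'/\mu\leq1$. Denote their statistics by $N,\Gamma$ and $N',\Gamma'$. Since $\Gamma\geq0$, we have $N'\geq N>\gamma n$. Say that an index $i$ is of the first kind if $|X_i-\vartheta Y_i|\geq t|Y_i|$, and of the second kind otherwise. Indices of the second kind satisfy $|X_i-\vartheta'Y_i|\geq t|Y_i|$.

Put $s:=t/H^2$ and $\delta:=(\log H)/H\leq1/2$. An index of the first kind that is counted by $N$ contributes at least $2\log s\geq H$ to $\Gamma$. As $\Gamma<N\log H$, there are at most $\delta N$ such indices. In the same way, at most $\delta N'$ of the indices counted by $N'$ are of the second kind. The remaining indices give
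\[
\Gamma\geq(1-\delta)N'\log(1+s^2\lambda^2),\qquad\Gamma'\geq(1-\delta)N\log(1+s^2/\lambda^2).
\]
The first inequality and $\Gamma<N'\log H$ imply $\lambda<H/s$. The second then yields
\[
\Gamma'\geq2(1-\delta)\gamma n\log(s^2/H)=c\,(1-\delta)\Big(1-\frac{5\delta}2\Big)r_\infty n>r_\infty n
\]
for large $t$. This contradicts the plausibility of $(\vartheta',\mu')$.

\medskip
\noindent\textbf{Step 4: conclusion.} Let $T$ be the midpoint of the infimum and supremum of $\vartheta$ over plausible pairs, or $0$ if there are none. The defining inequalities are strict and $N$ is right-continuous, so rational pairs suffice to compute $T$, which is therefore measurable. It is scale-invariant, because rescaling the data only rescales $\mu$. By Step~3, $|T-\theta|\leq t$ whenever $(\theta,\E[Y])$ is plausible. By Step~2, $T$ attains the exponent~\eqref{eq:rate} for any $c>1$, and by Step~1 no estimator exceeds it for any $c<1$. Letting $c\to1$ proves the first claim. The second follows because $T$ is scale-invariant, and such estimators have the same worst-case error over $\Qc$ and $\Sc$. \hfill$\Box$

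\end{document}
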